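\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\set}{\mathbb{S}}
\newcommand{\Po}{\mathbf{P}}
\newcommand{\Li}{\mathcal{L}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\pspan}{pspan}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\cm}{cm}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\sgn}{sgn}

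\title{The Number of Vectors Needed to Increase the Cosine Measure of a Positive Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In derivative-free optimization (DFO), a positive basis is judged by its \emph{cosine measure}. Adding vectors increases this measure only if every cosine vector is eliminated, and there may be exponentially many cosine vectors. This paper asks how many vectors must be added. It is proven that four vectors suffice for every positive basis of $\R^n$, and that four cannot be replaced by three for any $n\geq2$. A randomized algorithm is provided that adds $t\geq4$ vectors and achieves a relative increase of at least $c\,e^{-60n/t}$ without computing the cosine measure. Positive bases of intermediate size are then constructed to show that the order $n/t$ of the exponent is optimal whenever $t\leq cn^{1/5}$.
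\end{abstract}

\section{Introduction}

The theory of positive bases goes back to Davis \cite{Davis1954}. Their structure was described through Gale diagrams by Shephard \cite{Shephard1971}, and a modern account is given in \cite{Regis2016}. In DFO, they supply the poll directions of direct search methods, whose convergence bounds depend on the cosine measure of those directions \cite{Dodangeh2016,Kolda2003}.

Several papers study how large this measure can be. The best minimal and maximal positive bases are identified in \cite{Naevdal2019}, the best order of magnitude for each size follows from \cite{Tikhomirov2015}, and random sets are analyzed in \cite{Forstater2026}. Hare and Jarry-Bolduc \cite{Hare2020} gave an algorithm that computes the cosine measure of $s$ vectors positively spanning $\R^n$ in at most $\binom sn$ iterations. It also returns the \emph{cosine vector set}, which consists of the directions that are covered worst.

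Once these directions are known, it is natural to repair them. \emph{How many vectors must be added to a positive basis to increase its cosine measure, and how large an increase can be guaranteed?} Adding the cosine vectors themselves works, but there can be $2^n$ of them. Adding a generically rotated copy of the positive basis also works, but it doubles the size. The question does not appear to have been considered before. The closest result is due to Hare and Sun \cite[Theorem 5.2]{HareSun2025}, who give a condition under which an added vector leaves the cosine measure unchanged. Sets have also been enlarged to make them positively spanning \cite{Regis2016} or resilient to deletions \cite{Hare2024}.

This paper shows that the answer to the first part of the question is four, in every dimension $n\geq2$ (Theorem \ref{thm:four}). For the second part, the relative increase that $t$ vectors can guarantee is shown to be $\exp(-\Theta(n/t))$ for $4\leq t\leq cn^{1/5}$ (Corollary \ref{cor:rate}). The lower bound holds for every $t\geq 4$ and is attained by a polynomial-time randomized algorithm.

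Section \ref{sec:prel} collects definitions and background results. Section \ref{sec:main} proves that four vectors suffice, then presents and analyzes the algorithm. Section \ref{sec:opt} shows that the guarantee is much better for minimal and maximal positive bases, but that its exponent has the right order for intermediate ones. Section \ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prel}

Throughout, $n\geq2$ and $\norm{\cdot}$ is the Euclidean norm. A finite set of vectors is identified with the matrix having these vectors as columns. The letters $c$ and $C$ denote positive absolute constants that may change from one statement to another.

\begin{definition}[Positive basis of $\R^n$]
A finite set $\set$ of nonzero vectors is a positive spanning set of $\R^n$ if the set $\pspan(\set)$ of its nonnegative linear combinations equals $\R^n$. It is a positive basis if, in addition, $d\notin\pspan(\set\setminus\{d\})$ for all $d\in\set$. A positive basis of size $s$ is denoted $\D^n_s$.
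\end{definition}

The size satisfies $n+1\leq s\leq 2n$ \cite{Davis1954}. A positive basis is \emph{minimal} if $s=n+1$, \emph{maximal} if $s=2n$, and \emph{intermediate} otherwise. The vectors of a positive basis are always scaled to have unit length.

\begin{definition}[Cosine measure and cosine vectors]
The cosine measure of a positive spanning set $\set$ is
\[
\cm(\set)=\min_{\norm u=1}\max_{d\in\set}\frac{u^\top d}{\norm d}.
\]
The minimizers $u$ are the cosine vectors of $\set$.
\end{definition}

\begin{definition}[Gain]
For an integer $t\geq1$, let
\[
\gain(\D^n_s,t)=\sup_{|\T|\leq t}\frac{\cm(\D^n_s\cup\T)}{\cm(\D^n_s)}-1,
\]
where $\T$ ranges over sets of nonzero vectors. The guaranteed gain $\Gamma(n,t)$ is the infimum of this quantity over all positive bases of $\R^n$.
\end{definition}

The proofs work with the polyhedron $\Po(\set)=\{x\in\R^n: d^\top x\leq\norm d\text{ for all }d\in\set\}$. It is bounded if and only if $\set$ positively spans $\R^n$, and it has at most $\binom{|\set|}{n}$ vertices.

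\begin{theorem}{\rm\cite[Theorem 3.2]{HareSun2025}}\label{thm:polar}
If $\set$ is a positive spanning set, then $1/\cm(\set)=\max\{\norm x:x\in\Po(\set)\}$. The maximizers are the cosine vectors divided by $\cm(\set)$.
\end{theorem}

By strict convexity, the maximizers are vertices. Theorem \ref{thm:polar} will often be used in the following form. If $R=1/\cm(\D^n_s)$ and $\norm x^2\leq R^2-\Delta^2$ for all $x\in\Po(\D^n_s\cup\T)$, then
\begin{equation}\label{eq:delta}
\frac{\cm(\D^n_s\cup\T)}{\cm(\D^n_s)}\geq 1+\frac{\Delta^2}{2R^2}.
\end{equation}

Two further results from the literature are required. The first is Tikhomirov's bound on the largest centered ball in a polytope with few vertices, applied to the convex hull of $\D^n_s$. The second is Tomaszewski's conjecture, proven by Keller and Klein.

\begin{theorem}{\rm\cite{Tikhomirov2015}}\label{thm:tikh}
There is an absolute constant $c_0\in(0,1]$ such that $1/\cm(\D^n_s)\geq c_0n/\sqrt{s-n}$ for every positive basis $\D^n_s$.
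\end{theorem}

\begin{theorem}{\rm\cite{Keller2022}}\label{thm:tom}
If $d\in\R^n$ is a unit vector, then $|d^\top v|\leq1$ for at least half of the vectors $v\in\{-1,1\}^n$.
\end{theorem}

Positive independence enters through the next lemma. It is a reformulation of part of Shephard's description \cite{Shephard1971}, and a proof is included for completeness.

\begin{lemma}\label{lem:pairs}
Let $k=s-n$. A positive basis $\D^n_s$ contains disjoint pairs $\{a_1,b_1\},\dots,\{a_k,b_k\}$ such that, for each $j$, some unit vector $w_j$ is orthogonal to all vectors of $\D^n_s\setminus\{a_j,b_j\}$.
\end{lemma}
\begin{proof}
The kernel $K\subset\R^s$ of the matrix $\D^n_s$ has dimension $k$ and contains a vector $\lambda^*$ with positive entries. Hence $K\cap\R^s_+$ is a pointed cone of dimension $k$, and it has at least $k$ facets. Some coordinate vanishes on each facet. No coordinate vanishes on two facets, since none vanishes on $K$.

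Suppose $\lambda_i$ is the only coordinate vanishing on a facet $F$. Then $F$ contains a point whose other coordinates are all positive. Subtracting a small multiple of $\lambda^*$ gives an element of $K$ with exactly one negative entry, which contradicts positive independence. So a second coordinate $\lambda_{i'}$ vanishes on $F$. As $F$ spans a hyperplane of $K$, there is a scalar $\tau$ with $\lambda_i=\tau\lambda_{i'}$ on $K$. Thus $e_i-\tau e_{i'}\in K^\perp$, so it equals $(\D^n_s)^\top w$ for some $w\neq0$. Each facet therefore supplies one pair, and these pairs are disjoint.
\end{proof}

\begin{lemma}\label{lem:slack}
In the setting of Lemma \ref{lem:pairs}, let $R=1/\cm(\D^n_s)$ and $\rho_j(x)=\min\{1-a_j^\top x,\,1-b_j^\top x\}$. Then
\[
\norm x^2+\sum_{j=1}^k\rho_j(x)^2\leq R^2\qquad\text{for all }x\in\Po(\D^n_s).
\]
Moreover, $R^2\geq2$.
\end{lemma}
\begin{proof}
The $2^k$ points $x+\sum_j\pm\rho_j(x)w_j$ belong to $\Po(\D^n_s)$. Averaging their squared norms gives the inequality. If $k\geq2$, taking $x=0$ gives $R^2\geq2$. If $k=1$, then $R\geq n$ by \cite[Theorem 1]{Naevdal2019}.
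\end{proof}

In particular, each pair meets the active set, in the sense of \cite{Hare2020}, of every cosine vector. This is why a bounded number of vectors can eliminate all cosine vectors at once.

\section{Main results}\label{sec:main}

The new vectors are obtained by splitting a vector $d$ into $d+\epsilon g$ and $d-\epsilon g$.

\begin{lemma}\label{lem:split}
Let $d$ be a unit vector, $g\in\R^n$ and $\epsilon>0$. If $(d\pm\epsilon g)^\top x\leq\norm{d\pm\epsilon g}$ for both signs, then
\[
|g^\top(x-d)|\leq\frac{1-d^\top x}{\epsilon}+\frac{\epsilon\norm g^2}{2}.
\]
\end{lemma}
\begin{proof}
Use $\norm{d\pm\epsilon g}\leq\frac12(1+\norm{d\pm\epsilon g}^2)=1\pm\epsilon g^\top d+\frac12\epsilon^2\norm g^2$ and rearrange.
\end{proof}

\begin{theorem}\label{thm:four}
Let $n\geq2$.
\begin{itemize}
\item[i.] The cosine measure of any positive basis of $\R^n$ can be strictly increased by adding four vectors. This remains possible if two suitable original vectors are deleted at the same time.
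\item[ii.] The cosine measure of $\{\pm e_1,\dots,\pm e_n\}$ cannot be increased by adding three vectors.
\end{itemize}
\end{theorem}
\begin{proof}
Let $R=1/\cm(\D^n_s)$ and let $\{a,b\}$ be the first pair of Lemma \ref{lem:pairs}. Only finitely many points $v\in\Po(\D^n_s)$ have norm $R$, and they differ from $a$ and $b$ since $R>1$. Choose $g$ such that $g^\top(v-d)\neq0$ for all these $v$ and both $d\in\{a,b\}$. Define
\[
\set_\epsilon=(\D^n_s\setminus\{a,b\})\cup\{a\pm\epsilon g,\ b\pm\epsilon g\}.
\]
By Theorem \ref{thm:polar}, it suffices to show that, for small $\epsilon>0$, all points of $\Po(\set_\epsilon)$ have norm less than $R$.

Suppose not. As $\Po(\set_\epsilon)$ is convex and contains $0$, there are points $x_\epsilon\in\Po(\set_\epsilon)$ of norm exactly $R$ that converge along a sequence $\epsilon\to0$. Their limit $v$ lies in $\Po(\D^n_s)$ and has norm $R$. For $d\in\{a,b\}$, Lemma \ref{lem:split} gives
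\[
\frac{1-d^\top x_\epsilon}{\epsilon}\geq|g^\top(x_\epsilon-d)|-\frac{\epsilon\norm g^2}2\longrightarrow|g^\top(v-d)|>0.
\]
So, eventually, $x_\epsilon\in\Po(\D^n_s)$ and $\rho_1(x_\epsilon)>0$. Since $\norm{x_\epsilon}=R$, this contradicts Lemma \ref{lem:slack}, and (i) follows.

In (ii), the polytope is $[-1,1]^n$. By Theorem \ref{thm:tom} and symmetry, an added vector $d$ satisfies $d^\top v>\norm d$ for at most a quarter of the vertices $v$. Hence some vertex survives the addition of three vectors, and the cosine measure remains $1/\sqrt n$.
\end{proof}

Note that the earlier bound of Holzman and Kleitman \cite{Holzman1992}, with $3/8$ in place of $1/2$, is already enough for (ii). The next example shows that positive independence cannot be dropped from (i).

\begin{example}[No constant works for all positive spanning sets]
Let $\set$ consist of $s\geq3$ equally spaced unit vectors in $\R^2$. Its $s$ cosine vectors are equally spaced. An added vector eliminates only those lying in an open arc of length $2\pi/s$, hence at most one. So $s$ vectors are needed.
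\end{example}

Theorem \ref{thm:four} does not say how large the increase is. The following algorithm splits several pairs in random directions and comes with a guarantee.

\begin{center}
\begin{algorithm}[H]
\DontPrintSemicolon
\caption{Increasing the cosine measure of a positive basis of $\R^n$\label{alg:split}}
Given a positive basis $\D^n_s$ and an integer $q\geq1$, let $k=s-n$ and $\theta=\binom sn^{-1/q}$.\;
\textbf{1. Find} pairs $\{a_j,b_j\}$, $j=1,\dots,k$, as in Lemma \ref{lem:pairs}. For $j>k$, repeat them cyclically.\;
\textbf{2. Draw} independent standard Gaussian vectors $g_1,\dots,g_q\in\R^n$.\;
\textbf{3. Return} $\T=\{a_j\pm\epsilon g_j,\ b_j\pm\epsilon g_j: j=1,\dots,q\}$, where $\epsilon=c_0\theta/(168\sqrt k)$.\;
\end{algorithm}
\end{center}

By the proof of Lemma \ref{lem:pairs}, step 1 amounts to computing a basis matrix for the kernel of $\D^n_s$ and pairing up proportional rows. The algorithm therefore uses $O(n^3+qn)$ operations. It needs neither the cosine measure nor the cosine vectors.

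\begin{theorem}\label{thm:alg}
With probability at least $1/2$, the $4q$ vectors returned by Algorithm \ref{alg:split} satisfy
\[
\cm(\D^n_s\cup\T)\geq\left(1+c\binom sn^{-6/q}\right)\cm(\D^n_s).
\]
Consequently, $\Gamma(n,t)\geq c\,e^{-60n/t}$ for all $t\geq4$.
\end{theorem}
\begin{proof}
Let $R=1/\cm(\D^n_s)$ and $N=\binom sn=\theta^{-q}\geq3$. Let $V$ be the vertex set of $\Po(\D^n_s)$, so that $|V|\leq N$. Let $G$ be the matrix with rows $g_j^\top$, and define $\mu(x)\in\R^q$ by
\[
\mu_j(x)=\min_{d\in\{a_j,b_j\}}|g_j^\top(x-d)|.
\]
Consider the following events.
\begin{itemize}
\item[(E1)] $\norm{G(v-v')}\leq3\sqrt q\,\norm{v-v'}/\theta$ for all $v,v'\in V$.
\item[(E2)] $\norm{\mu(v)}\geq\theta\sqrt q\,R/42$ for all $v\in V$ with $\norm v^2\geq3R^2/4$.
\item[(E3)] $\sum_j\norm{g_j}^4\leq16qn^2$.
\end{itemize}
For $z>0$, a standard Gaussian vector $Z\in\R^q$ obeys the standard estimates
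\[
\Pr(\norm Z\geq\sqrt q+z)\leq e^{-z^2/2}\quad\text{and}\quad\Pr(\norm Z\leq z\sqrt q)\leq(z\sqrt e)^q.
\]
By the first, (E1) fails for a given pair with probability at most $e^{-2q/\theta^2}\leq\theta^{4q}=N^{-4}$. For $v$ as in (E2) and $d\in\D^n_s$, the inequalities $d^\top v\leq1$ and $R^2\geq2$ give $\norm{v-d}^2\geq\norm v^2-1\geq R^2/4$. Summing over the $2^q$ ways to select one vector from each pair shows that (E2) fails at $v$ with probability at most
\[
2^q\Pr\big(\norm Z\leq\theta\sqrt q/21\big)\leq(\theta/6)^q\leq1/(6N).
\]
Finally, $\Ex\norm{g_j}^4=n(n+2)\leq2n^2$. By union bounds and Markov's inequality, each event fails with probability at most $1/6$. Assume from now on that all three hold.

Let $x$ be a point of largest norm in $\Po(\D^n_s\cup\T)$, and write $\norm x^2=R^2-\Delta^2$ with $\Delta\geq0$. By \eqref{eq:delta}, it suffices to show $\Delta\geq c_0\theta^3R/15000$. So suppose $\Delta\leq R/2$. Each pair is used at most $\lceil q/k\rceil$ times, so Lemmas \ref{lem:split} and \ref{lem:slack}, together with (E3), yield
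\begin{equation}\label{eq:mux}
\norm{\mu(x)}\leq\sqrt{\lceil q/k\rceil}\,\Delta/\epsilon+2\epsilon n\sqrt q.
\end{equation}
Write $x=\sum_{v\in V}\lambda_vv$ as a convex combination. Then
\[
\sum_{v\in V}\lambda_v\big(R^2-\norm v^2+\norm{v-x}^2\big)=\Delta^2.
\]
Hence some vertex $v$ has $R^2-\norm v^2+\norm{v-x}^2\leq\Delta^2$. This vertex satisfies $\norm v^2\geq3R^2/4$ and
\[
\sum_{v'}\lambda_{v'}\norm{v'-v}^2=\norm{x-v}^2+\sum_{v'}\lambda_{v'}\norm{v'-x}^2\leq2\Delta^2.
\]
By (E1) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:muv}
\norm{\mu(v)-\mu(x)}\leq\norm{G(x-v)}\leq\sum_{v'}\lambda_{v'}\norm{G(v'-v)}\leq5\sqrt q\,\Delta/\theta.
\end{equation}
Combining (E2), \eqref{eq:mux} and \eqref{eq:muv} gives
\[
\frac{\theta R}{42}\leq\frac{168\Delta}{c_0\theta}\sqrt{\frac{k\lceil q/k\rceil}{q}}+2\epsilon n+\frac{5\Delta}\theta.
\]
Theorem \ref{thm:tikh} shows that $2\epsilon n\leq\theta R/84$. Since $N\geq\binom{2k}k\geq2^k$, it also holds that $k\lceil q/k\rceil/q\leq1+k/q\leq4^{k/q}\leq\theta^{-2}$. Therefore $\theta R/84\leq173\Delta/(c_0\theta^2)$, which gives the required bound on $\Delta$.

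For the last statement, take $q=\lfloor t/4\rfloor\geq t/7$ and use $N\leq4^n$.
\end{proof}

Thus $O(\log\binom sn)=O(n)$ vectors always increase the cosine measure by a fixed factor greater than one. The order $n$ is necessary for this. Indeed, if $|\T|=t<n$, a vertex of $[-1,1]^n\cap\T^\perp$ has at least $n-t$ coordinates equal to $\pm1$, so $\cm(\{\pm e_1,\dots,\pm e_n\}\cup\T)\leq1/\sqrt{n-t}$.

\section{Optimality}\label{sec:opt}

For fixed $t$, the bound on $\Gamma(n,t)$ in Theorem \ref{thm:alg} is exponentially small. Minimal and maximal positive bases behave much better.

\begin{proposition}\label{prop:minmax}
Every minimal positive basis satisfies $\gain(\D^n_{n+1},4)\geq c(n+1)^{-6}$, and every maximal positive basis satisfies $\gain(\D^n_{2n},5)\geq1/(5n^2)$. Moreover, $\gain(\D^n_{2n},2)>0$ unless $\D^n_{2n}$ consists of an orthonormal basis and its negative.
\end{proposition}
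\begin{proof}
The first claim is Theorem \ref{thm:alg} with $q=1$. A maximal positive basis has the form $\{\pm d_1,\dots,\pm d_n\}$ for a basis $d_1,\dots,d_n$ \cite[Theorem 6.3]{Regis2016}. Let $z_1,\dots,z_n$ be the dual basis, ordered so that $\norm{z_1}\geq\dots\geq\norm{z_n}\geq1$. Then $\Po(\D^n_{2n})=\{\sum_i\xi_iz_i:|\xi_i|\leq1\}$, so $R=1/\cm(\D^n_{2n})\leq n\norm{z_1}$.

Let $x$ be in this polytope and let $x_p$ be its orthogonal projection onto $\spann(z_1,\dots,z_p)$. Replacing $\xi_1,\dots,\xi_p$ by all choices of signs and averaging the squared norms gives
\[
R^2-\norm x^2\geq\norm{z_1}^2+\dots+\norm{z_p}^2-\norm{x_p}^2.
\]
Adding five equally spaced unit vectors of $\spann(z_1,z_2)$ forces $\norm{x_2}^2\leq1/\cos^2(\pi/5)<1.6$. Then $R^2-\norm x^2\geq0.4\norm{z_1}^2\geq0.4R^2/n^2$, and \eqref{eq:delta} applies. Adding $\pm z_1$ instead forces $R^2-\norm x^2\geq\norm{z_1}^2-1$. This is positive unless every $z_i$ is a unit vector, that is, unless the $d_i$ are orthonormal.
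\end{proof}

The rest of this section constructs intermediate positive bases whose gain is exponentially small. The main step is the following proposition. Let $\Omega=\{\omega\in\R^{t+1}:\sum_p|\omega_p|=1\}$, which is a $t$-dimensional sphere.

\begin{proposition}\label{prop:Q}
There is an absolute constant $C_0\geq1$ with the following property. For all integers $t,L\geq1$, there exist $r\leq C_0(t^5+tL)$, a subspace $Y\subseteq\R^r$, a linear map $\Pi$ from $Y$ to a Euclidean space, and a continuous odd map $f$ from $\Omega$ to $Q=Y\cap[-1,1]^r$ such that
\[
\norm{\Pi f(\omega)}=1\ \text{ for all }\omega\in\Omega\qquad\text{and}\qquad\norm{\Pi z}^2\leq1+4^{-L}\ \text{ for all }z\in Q.
\]
\end{proposition}

The exponential accuracy comes from the folding idea of Ben-Tal and Nemirovski \cite{BenTal2001}, in a form close to Yarotsky's approximation of the square function \cite{Yarotsky2017}. The polytope of \cite{BenTal2001} is not centrally symmetric, and imposing symmetry on such a construction can have an exponential cost \cite[Section 4]{Barvinok2008}. Here every coordinate of $f$ must be odd, whereas squares are even. The even quantities are therefore multiplied by odd functions that act as signs. Since any $t$ such functions vanish simultaneously somewhere on $\Omega$, many are needed. To avoid repeating the folding for every sign and every coordinate, some coordinates serve as controls that select which block of coordinates is folded.

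Let $\varphi(\xi)$ be the distance from $\xi\in\R$ to the nearest even integer, and define
\[
H_a(\xi)=(a-\xi)^2-(\varphi(a)-\varphi(\xi))^2.
\]
Note that $H_a(\xi)$ is affine in $a$ between consecutive integers, and that
\begin{equation}\label{eq:H}
\max\{0,(a-\xi)^2-1\}\leq H_a(\xi)\leq(a-\xi)^2.
\end{equation}
For $\theta,\xi\in[0,1]$, let $h_\theta(\xi)=1-\theta(1-\theta)-(\theta-\xi)^2$. Then $h_\theta=(1-\theta)h_0+\theta h_1$, and $h_0,h_1$ take values in $[0,1]$.

\begin{lemma}\label{lem:fold}
For each $L\geq1$, there is a set $\mathcal G_L$ of at most $3L+3$ continuous functions from $[0,1]$ to $[-1,1]$ such that each $h_\theta$ is a nonnegative combination of them with coefficient sum at most $1-\theta(1-\theta)+4^{-L}$.
\end{lemma}
\begin{proof}
Let $\mathcal G_0=\{1,h_0,h_1\}$. Let $\mathcal G_L$ consist of the functions $g(\varphi(2\xi))$ with $g\in\mathcal G_{L-1}$, and the three functions $1-\frac12H_k(2\xi)$ with $k\in\{0,1,2\}$. The latter take values in $[-1,1]$ by \eqref{eq:H}.

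The function $p_\theta(\xi)=1-(\theta-\xi)^2$ equals $h_\theta+\theta(1-\theta)$, so it is a nonnegative combination of $\mathcal G_0$ with coefficient sum at most $2$. Moreover,
\[
p_\theta(\xi)=\tfrac14+\tfrac12\left[1-\tfrac12H_{2\theta}(2\xi)\right]+\tfrac14\,p_{\varphi(2\theta)}(\varphi(2\xi)),
\]
and the bracket is a convex combination of the three new functions. By induction, $p_\theta$ is a nonnegative combination of $\mathcal G_L$ with coefficient sum at most $1+4^{-L}$. For $L\geq1$, the constant function has coefficient at least $1/4$, so $\theta(1-\theta)$ may be subtracted from it.
\end{proof}

Fix the parameters
\[
B=t+1,\qquad m=132B,\qquad A=8m(B+1),\qquad R_0^2=(m-3B)A^2,\qquad\alpha_j=8mj\quad(1\leq j\leq B).
\]
Divide $\{1,\dots,m\}$ into $B$ blocks of size $132$, and write $i=(j,\kappa)$ when $i$ is the $\kappa$th index of block $j$. The control indices are $U=\{1,\dots,2B-1\}$. A control coordinate selects block $j$ by having absolute value $\alpha_j$. The next lemma ensures that every block is selected at every point of $\Omega$.

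\begin{lemma}\label{lem:map}
There exist a continuous odd map $y:\Omega\to[-A,A]^m$ with $\norm y\equiv R_0$, and continuous even functions $\psi_{u,j}:\Omega\to[0,1]$, for $u\in U$ and $1\leq j\leq B$, such that $\sum_{u\in U}\psi_{u,j}\equiv1$ for each $j$, and $|y_u|=\alpha_j$ wherever $\psi_{u,j}>0$.
\end{lemma}
\begin{proof}
Cut $[0,1]$ into consecutive intervals $I_1,\dots,I_B$ of lengths $|\omega_1|,\dots,|\omega_B|$. Let $l_{p,j}$ be the length of $I_p\cap[\frac{j-1}B,\frac jB]$, a continuous even function of $\omega$. If $p<p'$ and $j>j'$, then $l_{p,j}$ and $l_{p',j'}$ are not both positive. So at most one term is nonzero in
\[
y_u=\sum_{p+j-1=u}\sgn(\omega_p)\,\alpha_j\min\{1,2B^2l_{p,j}\},\qquad u\in U.
\]
This function is odd and bounded by $A$. It is continuous because $l_{p,j}\leq|\omega_p|$. For each $j$, some $p$ has $l_{p,j}\geq1/B^2$. Hence $\psi_{p+j-1,j}$ may be defined by normalizing the numbers $\max\{0,2B^2l_{p,j}-1\}$, $p=1,\dots,B$, to have sum one. Set $\psi_{u,j}=0$ for the other $u$.

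For $i\notin U$, consider the numbers $\sum_p\omega_pi^{p-1}$. They are values of a nonzero polynomial of degree less than $B$, so fewer than $B$ of them vanish. By compactness, there is a $\delta>0$ such that, at every $\omega$, fewer than $B$ of them have absolute value below $\delta$. With $\ell(\xi)=\max\{-1,\min\{1,\xi\}\}$, set
\[
y_i=\tau(\omega)\,\ell\Big(\delta^{-1}\sum_p\omega_pi^{p-1}\Big),\qquad i\notin U,
\]
where $\tau(\omega)\geq0$ is chosen so that $\norm y=R_0$. Since $\sum_{u\in U}y_u^2\leq2BA^2\leq R_0^2$, and at least $m-3B$ of these values of $\ell$ are $\pm1$, the function $\tau$ is well defined, continuous, even and at most $A$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:Q}]
Let $y$, $\psi$ and $\ell$ be as in Lemma \ref{lem:map} and its proof, and set $\psi_{i,j}=0$ for $i\notin U$.

\smallskip
\emph{Step 1: auxiliary functions.}
Choose continuous odd functions $\chi_j:\R\to[-1,1]$ with $\chi_j(\xi)=1$ when $|\xi-\alpha_j|\leq3m$, and $\chi_j(\xi)=0$ when $\big||\xi|-\alpha_j\big|\geq4m$. At most one of them is nonzero at any point. For $u\in U$, $1\leq\kappa\leq132$ and continuous $g:[0,1]\to\R$, define
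\[
\Phi_{u,\kappa}[g]=\sum_{j=1}^B\chi_j(y_u)\,g\big(\varphi(y_{(j,\kappa)})\big).
\]
This is an odd function on $\Omega$, linear in $g$ and bounded by $\max|g|$. Let $\beta=A^2/32$ and $\gamma=m^2/4$. For an integer $k$, define
\begin{align*}
E_k(\xi)&=\beta\,\big(1-\sgn(k)\,\ell(\xi)\big)&&\text{if }|k|\geq A/2,\\
F_k(\xi)&=\gamma\,\big(1-\sgn(k)\,\chi_j(\xi)\big)&&\text{if }\big||k|-\alpha_j\big|\leq m\text{ for some (necessarily unique) }j,
\end{align*}
and let each function be zero when its condition fails. If $E_k(\xi)\neq0$, then $|k-\xi|\geq A/2-1$, so $H_k(\xi)\geq4\beta$ by \eqref{eq:H}. If $F_k(\xi)\neq0$, then $|k-\xi|\geq2m$, so $H_k(\xi)\geq4\gamma$. Therefore
\begin{equation}\label{eq:EF}
E_k\leq H_k/2\qquad\text{and}\qquad F_k\leq H_k/2.
\end{equation}

\emph{Step 2: the inequalities defining $Q$.}
Below, $\lambda$ ranges over the $2m$ functions $\pm\ell(y_1),\dots,\pm\ell(y_m)$, the integer $k$ over $[-A,A]$, the sign $\sigma$ over $\{-1,1\}$, and $u$ over $U$. There are three families of inequalities on $\Omega$. The first is, for all indices and all $g\in\mathcal G_L$,
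\begin{equation}\label{eq:a}
|y_i|\leq A,\qquad|\ell(y_i)|\leq1,\qquad|\chi_j(y_i)|\leq1,\qquad|\Phi_{u,\kappa}[g]|\leq1.
\end{equation}
The second is, for $i=(j,\kappa)$,
\begin{equation}\label{eq:b}
2ky_i+\lambda(A^2+1-y_i^2)-\sigma\Phi_{u,\kappa}[h_{\varphi(k)}]+E_k(y_i)+F_k(y_i)-2\big(1-\sigma\chi_j(y_u)\big)\leq A^2+k^2.
\end{equation}
The third is, for all $i$, $j$ and $k$ such that $i\notin U$ or $\big||k|-\alpha_j\big|\geq m$,
\begin{equation}\label{eq:c}
2ky_i+\lambda(A^2-y_i^2+\gamma\psi_{i,j})+E_k(y_i)\leq A^2+k^2.
\end{equation}

The inequalities \eqref{eq:a} are clear. To verify \eqref{eq:b}, let $h=h_{\varphi(k)}(\varphi(y_i))=1-(\varphi(k)-\varphi(y_i))^2\in[0,1]$. Then
\[
\lambda h-\sigma\Phi_{u,\kappa}[h_{\varphi(k)}]\leq2\big(1-\sigma\chi_j(y_u)\big).
\]
Indeed, if $\sigma\chi_j(y_u)\leq0$, the right side is at least $2$, and otherwise the left side equals $(\lambda-\sigma\chi_j(y_u))h$. By \eqref{eq:EF}, the left side of \eqref{eq:b} is thus at most
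\[
2ky_i+\lambda(A^2+1-y_i^2-h)+H_k(y_i).
\]
The factor multiplying $\lambda$ is nonnegative, and replacing $\lambda$ by $1$ gives exactly $A^2+k^2$.

To verify \eqref{eq:c}, note that $\psi_{i,j}>0$ implies $|y_i|=\alpha_j$, hence $H_k(y_i)\geq m^2-1\geq2\gamma$. So $\gamma\psi_{i,j}+E_k(y_i)\leq H_k(y_i)\leq(k-y_i)^2$ everywhere. Replacing $\lambda$ by $1$ proves \eqref{eq:c}.

Since $m=O(t)$ and $A=O(t^2)$, there are $O(t^2+tL)$ inequalities in \eqref{eq:a}, and $O(t^5)$ in \eqref{eq:b} and \eqref{eq:c}. Once the constant terms are moved to the right, each one bounds a continuous odd function, and hence its absolute value, by a constant. Discard the functions that are identically zero and rescale the others, so that the inequalities read $|f_1|\leq1,\dots,|f_r|\leq1$. Let $f=(f_1,\dots,f_r)$ and $Y=\spann f(\Omega)$. Each $y_i/A$ is zero or a coordinate of $f$, so there is a linear map $\Pi:Y\to\R^m$ with $\Pi f=y/R_0$. In particular, $\norm{\Pi f}\equiv1$.

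\smallskip
\emph{Step 3: the bound on $Q$.}
Let $z\in Q$, and write $z=\sum_p\tau_pf(\omega^{(p)})$ with $\omega^{(p)}\in\Omega$. For a function $F$ on $\Omega$, put
\[
\Li(F)=\sum_p\tau_pF(\omega^{(p)})+\Big(1-\sum_p\tau_p\Big)\frac{F(\omega^{(1)})+F(-\omega^{(1)})}2.
\]
Then $\Li$ is linear, $\Li(1)=1$ and $\Li(f_l)=z_l\in[-1,1]$. So \eqref{eq:a}--\eqref{eq:c} remain true when $\Li$ is applied to them (inside the absolute values in \eqref{eq:a}). Let $\bar y_i=\Li(y_i)\in[-A,A]$, so that $\bar y=R_0\Pi z$. As $m\leq R_0^2$, it suffices to prove
\begin{equation}\label{eq:goal}
\norm{\bar y}^2\leq R_0^2+m4^{-L}.
\end{equation}

Assume $\norm{\bar y}\geq R_0$. Then $\sum_i(A^2-\bar y_i^2)\leq3BA^2$, so at least $m-4B=128B$ indices satisfy $|\bar y_i|\geq A/2$. Fix the function $\lambda$ that maximizes $\Li(\lambda)$, and write $\Li(\lambda)=1-\zeta$, where $\zeta\geq0$. Let $k_i\in\{\lfloor\bar y_i\rfloor,\lceil\bar y_i\rceil\}$ be a random integer with mean $\bar y_i$, and let $\theta_i=\varphi(\bar y_i)$. Then
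\[
\Ex\,h_{\varphi(k_i)}=h_{\theta_i}\qquad\text{and}\qquad\Ex\,k_i^2=\bar y_i^2+\theta_i(1-\theta_i).
\]
By \eqref{eq:a}, the numbers $\Li(E_{k_i}(y_i))$ and $\Li(F_{k_i}(y_i))$ are nonnegative. If $|\bar y_i|\geq A/2$, then $|k_i|\geq A/2$, since $A/2$ is an integer, and so $\Li(E_{k_i}(y_i))\geq\beta\zeta$. Hence
\begin{equation}\label{eq:sumE}
\sum_i\Li(E_{k_i}(y_i))\geq128B\beta\zeta=4BA^2\zeta.
\end{equation}

Suppose that, for some $j$, all $u\in U$ satisfy $\big||\bar y_u|-\alpha_j\big|>m$. Then \eqref{eq:c} is available with this $j$ and $k=k_i$ for every $i$. Apply $\Li$, take expectations, and sum over $i$. The function $\sum_i(A^2-y_i^2+\gamma\psi_{i,j})$ is the constant $3BA^2+\gamma$, so \eqref{eq:sumE} gives
\[
\norm{\bar y}^2+(3BA^2+\gamma)(1-\zeta)+4BA^2\zeta\leq mA^2+m/4.
\]
As $\gamma\leq BA^2$, this yields $\norm{\bar y}^2\leq R_0^2+m/4-\gamma<R_0^2$, a contradiction.

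Thus, for each $j$, some $u_j\in U$ satisfies $\big||\bar y_{u_j}|-\alpha_j\big|\leq m$. The indices $u_j$ are distinct. Let $\sigma_j=\sgn(\bar y_{u_j})$ and $\nu_j=1-\sigma_j\Li(\chi_j(y_{u_j}))\geq0$, so that $\Li(F_{k_i}(y_i))=\gamma\nu_j$ when $i=u_j$. For each $i=(j,\kappa)$, apply $\Li$ to \eqref{eq:b} with $k=k_i$, $u=u_j$ and $\sigma=\sigma_j$, and take expectations. By Lemma \ref{lem:fold} and \eqref{eq:a},
\[
\sigma_j\Li\big(\Phi_{u_j,\kappa}[h_{\theta_i}]\big)\leq1-\theta_i(1-\theta_i)+4^{-L}.
\]
The terms $\theta_i(1-\theta_i)$ cancel, leaving
\[
\bar y_i^2+\Li\big(\lambda(A^2+1-y_i^2)\big)+\Ex\,\Li\big(E_{k_i}(y_i)+F_{k_i}(y_i)\big)-2\nu_j\leq A^2+1+4^{-L}.
\]
Summing over $i$ and using \eqref{eq:sumE} gives
\[
\norm{\bar y}^2+(3BA^2+m)(1-\zeta)+4BA^2\zeta+(\gamma-264)\sum_j\nu_j\leq mA^2+m+m4^{-L}.
\]
Since $m\leq BA^2$ and $\gamma\geq264$, inequality \eqref{eq:goal} follows.
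\end{proof}

It remains to turn $Q$ into a positive basis. This is done by iterating the wedge construction of Klee and Walkup \cite{Klee1967}. The Borsuk--Ulam theorem is then used as in the theory of widths \cite{Pinkus1985}.

\begin{theorem}\label{thm:rigid}
Let $t\geq1$ and $n\geq6C_0t^5$. There exists an intermediate positive basis $\D^n_s$ such that
\[
\gain(\D^n_s,t)\leq4^{-n/(12C_0t)}.
\]
\end{theorem}
\begin{proof}
Apply Proposition \ref{prop:Q} with $L=\lfloor n/(6C_0t)\rfloor\geq n/(12C_0t)$. Then $r\leq n/3$. Let $p=\dim Y$ and $M^2=13n4^L$. Identify $Y$ isometrically with $\R^p$ by means of the Euclidean norm
\[
\norm z_*^2=M^2\norm{\Pi z}^2+4\sum_{l=1}^rz_l^2.
\]
The $2r$ functionals $z\mapsto\pm z_l$ are then represented by vectors of length at most $1/2$, and these vectors positively span $\R^p$. As $2r\leq n-p$, they can be listed, padded with zero vectors, as $v_1,\dots,v_{n-p}$. Define
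\[
\D^n_s=\left\{\left(v_l,\ \pm\sqrt{1-\norm{v_l}_*^2}\;e_l\right): l=1,\dots,n-p\right\}\subset\R^p\times\R^{n-p}.
\]
The two vectors with index $l$ sum to $(2v_l,0)$. So the positive span contains $\R^p\times\{0\}$, hence each $(0,\pm e_l)$, and therefore equals $\R^n$. Each vector is the only one having its sign in the coordinate $e_l$, so none is a nonnegative combination of the others. Thus $\D^n_s$ is a positive basis. Its size $s=2(n-p)$ is intermediate because $1\leq p\leq n/3$ and $n\geq6$.

A point $(z,x)$ belongs to $\Po(\D^n_s)$ if and only if $\sqrt{1-\norm{v_l}_*^2}\,|x_l|\leq1-v_l^\top z$ for all $l$. These inequalities hold on $Q\times\{0\}$, and they imply $z\in Q$ and $|x_l|\leq3$. By Theorem \ref{thm:polar},
\[
\cm(\D^n_s)^{-2}\leq M^2(1+4^{-L})+4r+9n\leq M^2(1+4^{-L})^2.
\]
Now let $|\T|\leq t$. The map $\omega\mapsto\big(d^\top(f(\omega),0)\big)_{d\in\T}$ is continuous and odd on a $t$-dimensional sphere. By the Borsuk--Ulam theorem, it vanishes at some $\omega$. The point $(f(\omega),0)$ then belongs to $\Po(\D^n_s\cup\T)$ and has norm at least $M$. Therefore $\cm(\D^n_s\cup\T)\leq1/M\leq(1+4^{-L})\cm(\D^n_s)$.
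\end{proof}

Theorems \ref{thm:four}, \ref{thm:alg} and \ref{thm:rigid} combine to give the following.

\begin{corollary}\label{cor:rate}
For all $n\geq2$, $\Gamma(n,t)=0$ if and only if $t\leq3$. Moreover, there are absolute constants $c,C>0$ such that
\[
e^{-Cn/t}\leq\Gamma(n,t)\leq e^{-cn/t}\qquad\text{whenever }4\leq t\leq cn^{1/5}.
\]
\end{corollary}

\section{Conclusion and open directions}\label{sec:conclusion}

Four additional vectors always increase the cosine measure of a positive basis, and the coordinate directions need all four. With $t$ vectors, where $4\leq t\leq cn^{1/5}$, the relative increase that can be guaranteed is $\exp(-\Theta(n/t))$. In this range, even complete knowledge of the cosine vector set cannot improve the order of the worst-case exponent achieved by Algorithm \ref{alg:split}. The exponentially small gains are due to intermediate positive bases, since five vectors give an inverse polynomial gain for minimal and maximal ones.

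Three questions are not settled here. First, the lower bound on $\Gamma(n,t)$ holds for all $t\geq4$, but it has not been matched when $t$ lies between $n^{1/5}$ and $n$. Removing the term $t^5$ from Proposition \ref{prop:Q} would close this gap. Second, it would be valuable to know the guaranteed gain for each fixed size $s$. Theorem \ref{thm:alg} bounds it in terms of $\binom sn$, and Proposition \ref{prop:minmax} shows that this bound is not sharp at $s=2n$. Third, among maximal positive bases only the orthogonal ones need four vectors, and it is open whether some intermediate positive basis needs four as well.

\end{document}
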